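# Exact Convergence Factors for Gossip Schedules with Link Failures: Aldous' Identity in Large Networks down to Accuracy $n^{-1/2+\varepsilon}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gossip with link failures is usually analysed through its expected $n\times n$ gossip matrix. When the nodes hold indivisible packets or quantum states, the state space is exponentially larger, and this matrix records only the motion of one packet. Let $\sigma$ be the second singular value of the gossip matrix, and $\Sigma$ that of the $n!\times n!$ transition matrix of all the packets. We prove that, for every $\varepsilon>0$ and $n\ge n_0(\varepsilon)$,
$$\Sigma=\sigma\qquad\text{whenever}\qquad\sigma\ge n^{-1/2+\varepsilon}.$$
This holds for every network, every deterministic schedule, all weights in $[0,1]$ and independent link failures. The exponent $1/2$ is optimal, and the identity fails for $n=4$. For large $n$, this extends Aldous' spectral gap identity from constant rates to arbitrary schedules. We also show that, down to a polynomially small accuracy, correlations of any fixed order $k$ decay almost $k$ times faster than the gossip variables. As an application, the closed-form rate of Kouachi, Dhuli and Singh is the exact asymptotic rate of the whole packet process on large lattices.

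## I. Introduction

In a periodic gossip algorithm, neighbouring nodes combine their values in a fixed order that is repeated indefinitely [2], [3]. Kouachi, Dhuli and Singh [1] computed the eigenvalues of the resulting gossip matrix on a one-dimensional lattice, for every gossip weight $w$. They treated link failures by averaging that matrix over the failures. Their aim was to predict the convergence rate of a large network at small computational cost.

How much does the averaged matrix predict? A gossip of weight $w$ is a convex combination of doing nothing and exchanging the contents of two nodes. The same protocol therefore runs on packets that cannot be divided, on joint probability distributions, and on quantum states [4]. In these settings, convergence requires all correlations between nodes to relax, and the $n\times n$ matrix describes none of them. Mazzarella, Ticozzi and Sarlette [4] showed that the $n!$-dimensional dynamics converges under the usual connectivity assumptions. They bound its rate through the smallest probability of a permutation.

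For exchanges that occur at constant rates in continuous time, the answer is known. Caputo, Liggett and Richthammer [5] proved Aldous' conjecture that $n$ packets have the same spectral gap as one. See [6] for the related optimization of randomized quantum gossip, and [7]–[9] for bounds on the higher eigenvalues at constant rates. The proof in [5] eliminates one vertex at a time from a fixed weighted graph, and does not apply to an ordered product of gossips. Published results on such products include systematic scans of the path [10], [11] and the Thorp shuffle [12], [13].

We show that in large networks the exact identity holds for every schedule, in an essentially optimal range of accuracy. The proof does not use [5], but it borrows several other ideas. Extracting a random matching from the meetings of packets is due to Morris [12]. Lemma 5 is an operator form of Finner's inequality [14], and Lemma 7 rests on Liggett's correlation inequality [16]. The division into isolated packets and clusters follows the geometric method for many-body Schrödinger operators [17].

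### A. Main Contributions

(1) For $n\ge n_0(\varepsilon)$, every schedule satisfies $\sigma\le\Sigma\le\max\{\sigma,n^{-1/2+\varepsilon}\}$ (Theorem 1).

(2) For fixed $k,\varepsilon$ and large $n$, correlations of order at least $k$ contract by a factor at most $\max\{\sigma,n^{-c}\}^{k-\varepsilon}$, where $c=c(k,\varepsilon)>0$ (Theorem 2).

(3) For periodic schedules in large networks, the second eigenvalues also agree in modulus, provided that the second eigenvalue of the gossip matrix is not too small and its powers satisfy a mild bound (Theorem 3).

(4) These conditions hold on large lattices of any dimension and side at least $4$, for every weight $w$ and failure probability $p$ with $0<w(1-p)<1$ (Theorem 4).

The thresholds $n_0$ given by our proofs are very large, and we have not optimized them.

### B. Organization

Section II sets up the model. Section III relates the gossip matrix to the meetings of packets. Section IV bounds the correlations of high and low order. Section V proves the general theorems, and Section VI treats lattices. Section VII gives the examples that show sharpness.

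## II. Brief Review of Gossip with Link Failures

Let $V$ be a set of $n$ nodes. A *schedule* is a deterministic list of pairs $e_t=\{a_t,b_t\}\subset V$ and numbers $q_t\in[0,1]$, for $1\le t\le T$. A gossip of weight $w_t$, on a link that fails independently with probability $p_t$, corresponds to $q_t=w_t(1-p_t)$.

Write $\tau_e$ for the transposition of $e$. Let the $\xi_t$ be independent Bernoulli$(q_t)$ variables, and put
$$\pi_0=\mathrm{id},\qquad \pi_t=\tau_{e_t}^{\xi_t}\pi_{t-1},\qquad\pi=\pi_T .$$
*Packet* $u$ starts at node $u$ and is at $\pi_t(u)$ after step $t$.

A *state space* is a finite-dimensional unitary representation of $S_n=\mathrm{Sym}(V)$. The state, averaged over the failures, is multiplied by
$$\mathcal W=\mathbb E\,\pi=\big((1-q_T)I+q_T\tau_{e_T}\big)\cdots\big((1-q_1)I+q_1\tau_{e_1}\big).$$
On $\mathbb R^V$ this is the *gossip matrix* $W$. With $J=\mathbf 1\mathbf 1^{\mathsf T}/n$ and Euclidean norms, put
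$$\sigma=\|W-J\|,\qquad K=W^{\mathsf T}W .$$
The matrix $K$ is symmetric and doubly stochastic, and $0\preceq K-J\preceq\sigma^2I$.

The irreducible representations of $S_n$ are real and are indexed by partitions $\alpha$ of $n$. The *level* of $\alpha$ is $n-\alpha_1$. It is the smallest number of packets whose joint law involves $\alpha$. Let $\Sigma_\ell$ be the largest norm of $\mathcal W$ on an irreducible of level $\ell$, and put
$$\Sigma=\max_{\ell\ge1}\Sigma_\ell .$$
Then $\Sigma_1=\sigma$, and $\Sigma$ is the second singular value of the transition matrix on arrangements of all the packets. Equivalently, $\Sigma$ is the best constant such that
$$\|\mathcal Wf-\bar f\|\le\Sigma\,\|f-\bar f\|$$
in every state space, where $\bar f$ is the average of $f$ over $S_n$.

*Remark 1.* For the law of a packet arrangement, or for a quantum density matrix, the averaged state is the actual state. For real gossip variables it is their expectation, as in [1]. We make no claim about their mean-square error.

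We use two standard facts [18].

* **(R1)** The space of $S_j$-fixed vectors in $\alpha$ has dimension equal to the number of standard tableaux of shape $\alpha$ with $1,\dots,j$ in the first row. In particular, it is nonzero exactly when $\alpha_1\ge j$.
* **(R2)** The sum of all transpositions acts on $\alpha$ as the sum of the contents of its boxes, which is at most $n(\alpha_1-1)/2$.

Put $h_e=I-\tau_e\succeq0$, so that $\|h_ey\|^2=2\langle y,h_ey\rangle$. For $C\subseteq V$ define
$$L_C=\sum_{\{u,v\}\subseteq C}h_{uv},\qquad H_C=\sum_{\{u,v\}\subseteq C}K_{uv}h_{uv}.$$
By (R2), on an irreducible of $\mathrm{Sym}(C)$ of level $a$, the operator $L_C$ is a scalar and
$$L_C\ge a|C|/2.\tag{1}$$

Reversing a schedule replaces $\mathcal W$ by $\mathcal W^*$. The *$i$-fold alternation* of a schedule runs it forwards, backwards, forwards, and so on, $i$ times in all. Its operator $\mathcal A$ satisfies $\mathcal A^*\mathcal A=(\mathcal W^*\mathcal W)^i$. Its parameters are therefore exactly $\sigma^i$ and $\Sigma_\ell^i$.

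## III. The Gossip Matrix and the Meetings of Packets

Let $U_t=\pi_{t-1}^{-1}(e_t)$ be the pair of packets that take part in step $t$. Let $z_t(a)\in\mathbb R^V$ be the law of the final position of a packet that is at $a$ after step $t$. Put
$$d_t=z_t(a_t)-z_t(b_t),\qquad\theta_t=q_t(1-q_t)\|d_t\|^2 .$$

Since $\theta_t\le2\min\{q_t,1-q_t\}$, we can adjoin variables $\chi_t\in\{0,1\}$ such that the pairs $(\xi_t,\chi_t)$ are independent and
$$\mathbb P(\chi_t=1,\xi_t=0)=\mathbb P(\chi_t=1,\xi_t=1)=\theta_t/8 .\tag{2}$$
Step $t$ is *flagged* if $\chi_t=1$. The *record* of a packet lists the steps in which it takes part, together with their values $(\xi_t,\chi_t)$.

Let $\mathcal F_t$ be generated by the first $t$ pairs. For a random vector or matrix $F$, write $\Delta_tF=\mathbb E[F\mid\mathcal F_t]-\mathbb E[F\mid\mathcal F_{t-1}]$.

**Lemma 1.** If $F$ is a function of the records of a set $A$ of packets, then $\Delta_tF=0$ on the event $U_t\cap A=\emptyset$.

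*Proof.* The records of $A$ up to time $t$ determine the positions of $A$. These positions and the later pairs $(\xi_s,\chi_s)$ determine the rest of the records. Hence $\mathbb E[F\mid\mathcal F_t]$ is a function of the records of $A$ up to time $t$. On the $\mathcal F_{t-1}$-measurable event $U_t\cap A=\emptyset$, it does not depend on $(\xi_t,\chi_t)$. ∎

**Lemma 2.**

(i) For $u\ne v$, we have $\sum_t\theta_t\,\mathbb P(U_t=\{u,v\})=K_{uv}$.

(ii) A packet at a given node after step $t$ takes part, on average, in at most $1/4$ later flagged steps.

*Proof.* The process $Z^u_t=z_t(\pi_t(u))$ is a martingale from $W\delta_u$ to $\delta_{\pi(u)}$, where $\delta_u$ is a standard basis vector. Its increment at step $t$ vanishes unless $u\in U_t$. The two packets of $U_t$ have the opposite increments $\pm(\xi_t-q_t)d_t$. Distinct packets end at distinct nodes, so
$$0=\mathbb E\langle Z_T^u,Z_T^v\rangle=K_{uv}-\sum_t\theta_t\,\mathbb P(U_t=\{u,v\}).$$
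This proves (i). For a packet at $a$ after step $t$, the same martingale gives
$$1=\|z_t(a)\|^2+\sum_{s>t}\theta_s\,\mathbb P(\text{it takes part in step }s).$$
Step $s$ is flagged with probability $\theta_s/4$, independently of $\mathcal F_{s-1}$. This proves (ii). ∎

## IV. Norm Bounds on the Levels

### A. High Levels

#### Step 1: A random matching

Let $M$ be the set of pairs of packets whose last flagged steps exist and coincide. Then $M$ is a matching, and the event $\{u,v\}\in M$ is determined by the records of $u$ and $v$. For $C\subseteq V$ define the random orthogonal projection
$$P_C=\prod_{e\in M,\ e\subseteq C}\frac{I+\tau_e}{2}.$$

**Lemma 3.** For $u\ne v$ we have $\mathbb P(\{u,v\}\in M)\ge K_{uv}/8$. Moreover, $\mathcal W^*\mathcal W\preceq\mathbb EP_V$.

*Proof.* Step $t$ is the last flagged step of both $u$ and $v$ exactly when three independent events occur:

* $U_t=\{u,v\}$;
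* step $t$ is flagged;
* neither of the packets leaving $a_t$ and $b_t$ takes part in a later flagged step.

The second has probability $\theta_t/4$. The third has probability at least $1/2$, by Lemma 2(ii). Summing over $t$ and using Lemma 2(i) gives the first claim.

Fix $e\in M$ and flip $\xi_t$ at the last flagged step of its two packets. These packets exchange their subsequent trajectories, and all other trajectories are unchanged. Every packet keeps its last flagged step, so $M$ is unchanged, while $\pi$ becomes $\pi\tau_e$. By (2), this involution preserves probability.

Given $M$, the law of $\pi$ is therefore invariant under right multiplication by each $\tau_e$ with $e\in M$. Hence $\mathcal W=\mathbb E[\pi P_V]$, and $\|\mathcal Wf\|^2\le\mathbb E\|P_Vf\|^2$ for every $f$. ∎

#### Step 2: One class of packets

**Lemma 4.** For every $C\subseteq V$, we have $\mathbb EP_C\preceq(I+H_C/144)^{-1}$.

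*Proof.* Let $X=\sum_{e\in M,\,e\subseteq C}h_e$ and $\bar X=\mathbb EX$. Then $P_CX=0$, and $\bar X\succeq H_C/8$ by Lemma 3.

Fix a vector $y$. Put $Y_e=\mathbf 1\{e\in M,\ e\subseteq C\}\,h_ey$ and $Y_u=\sum_{e\ni u}Y_e$. By Lemma 1, on the event $U_t=\{u,v\}$,
$$\Delta_t(Xy)=\Delta_tY_u+\Delta_tY_v-\Delta_tY_{\{u,v\}}.$$
Martingale increments are orthogonal, and each $Y_u$ has at most one nonzero summand. Therefore
$$\mathbb E\|Xy-\bar Xy\|^2\le3\sum_u\mathbb E\|Y_u\|^2+3\sum_e\mathbb E\|Y_e\|^2=9\sum_e\mathbb E\|Y_e\|^2=18\langle y,\bar Xy\rangle .$$
Since $P_Cf=P_C(f-Xy)$, it follows that
$$\mathbb E\|P_Cf\|^2\le\|f-\bar Xy\|^2+18\langle y,\bar Xy\rangle .$$
For $y=(\bar X+18I)^{-1}f$, the right side equals $\langle f,(I+\bar X/18)^{-1}f\rangle$. Inversion reverses the operator order, which completes the proof. ∎

#### Step 3: Several classes

We use the Lieb–Ando concavity theorem [15]: the map $(A,B)\mapsto A^{1/2}\otimes B^{1/2}$ is jointly concave, in the operator order, on positive semidefinite matrices.

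**Lemma 5.** For disjoint sets $C_1,\dots,C_r\subseteq V$,
$$\mathbb EP_V\preceq\prod_{i=1}^r(\mathbb EP_{C_i})^{1/2}.$$

*Proof.* Under $\prod_i\mathrm{Sym}(C_i)$, the state space is an orthogonal sum of tensor products. On each of them, $P_{C_i}$ acts on the $i$th factor. Put $G_{i,t}=\mathbb E[P_{C_i}\mid\mathcal F_t]$.

By Lemma 1, step $t$ changes $G_{i,t}$ only if $C_i$ meets $U_t$. There are at most two such indices, and they are known at time $t-1$. By joint concavity, $\bigotimes_iG_{i,t}^{1/2}$ is a supermartingale in the operator order. Its initial value is the right side of the lemma, and its final value is $\prod_iP_{C_i}\succeq P_V$. ∎

#### Step 4: The bound

**Proposition 1.** Fix $0<\delta\le1$. If $\sigma\le n^{-\delta}$ and $\ell\ge n^\delta$, then $\Sigma_\ell=O_\delta(n^{-1/2})$.

*Proof.* We may assume that $n$ is large in terms of $\delta$. Put $r=\lceil4/\delta\rceil$ and $j=\lceil1/\delta\rceil$. Call $C\subseteq V$ *good* if $k_u:=\sum_{v\in C}K_{uv}\ge1/(4r)$ for every $u\in C$.

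*Comparison on a good set.* Consider the reversible chain on $C$ with transition probabilities $K_{uv}/k_u$. Its symmetrization has entries $K_{uv}/\sqrt{k_uk_v}$. It is positive semidefinite and is within $4r\sigma^2$ of a matrix of rank one. So all its eigenvalues except the top one lie in $[0,4r\sigma^2]$.

Start the chain from the stationary measure $(k_u)$. The total mass of the $j$-step walks from $u$ to $v$ is at least
$$\frac{k_uk_v}{\sum_{a\in C}k_a}-(4r\sigma^2)^j\ge\frac1{16r^2n}-\frac{(4r)^j}{n^2}\ge\frac1{32r^2n}.$$

Take a walk $u_0,\dots,u_j$ with distinct ends and erase its loops. The transposition of its ends is a product of transpositions along the remaining path, each used at most twice. Hence, with $h_{uu}=0$,
$$\|h_{u_0u_j}y\|^2\le4j\sum_{i=1}^j\|h_{u_{i-1}u_i}y\|^2 .$$
Sum over the walks, as in [19]. Each step has the measure $(K_{uv})$, so $L_C/(32r^2n)\preceq4j^2H_C$. By Lemma 4, there is $\beta=\beta(\delta)>0$ such that
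$$\mathbb EP_C\preceq(I+\beta L_C/n)^{-1}\qquad\text{for every good }C.\tag{3}$$

Now work in an irreducible $\alpha$ of level $\ell$. The set $V$ is good, so (1), (3) and Lemma 3 give $\|\mathcal W\|^2\le2/(\beta\ell)$. This suffices if $\ell>n/(8r)$. Assume from now on that $\ell\le n/(8r)$.

*Random classes.* Choose disjoint sets $C_1,\dots,C_r$ of size $b=\lfloor n/r\rfloor$ uniformly at random. For each $u\in V$, the sum $\sum_{v\in C_i}K_{uv}$ has mean $b/n\ge1/(2r)$. Its terms are at most $1/n+\sigma^2\le2n^{-\delta}$. Chernoff's bound holds for sampling without replacement [20]. So all the classes are good with probability at least $1-rn\exp(-n^\delta/(32r))\ge1/2$.

On that event, Lemmas 3 and 5, inequality (3) and the arithmetic–geometric mean inequality for commuting operators give
$$\mathcal W^*\mathcal W\preceq\prod_i(I+\beta L_{C_i}/n)^{-1/2}\preceq\frac1r\sum_i(I+\beta L_{C_i}/n)^{-r/2}.$$
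The average of the right side over all choices of classes commutes with $S_n$, so it is a scalar. Taking its trace, for any fixed $C$ of size $b$,
$$\|\mathcal W\|^2\le\frac2{\dim\alpha}\operatorname{tr}(I+\beta L_C/n)^{-r/2}.\tag{4}$$

*The trace.* Decompose $\alpha$ into irreducibles of $\mathrm{Sym}(C)$, and put $a=\lfloor\sqrt\ell\rfloor$. By (1), the constituents of level greater than $a$ contribute to the right side of (4) at most
$$2\big(\beta n^{\delta/2}/(4r)\big)^{-r/2}=O_\delta(1/n).$$

Each remaining constituent has a nonzero $S_{b-a}$-fixed vector, by (R1). It is spanned by the orbit of that vector, so its dimension is at most $n^a$. Let $\alpha'$ be $\alpha$ without its first row. For $\ell\le i\le n-\ell$, (R1) shows that the $S_i$-fixed space of $\alpha$ has dimension $\binom{n-i}{\ell}\dim\alpha'$. Apply this with $i=b-a$ and with $i=\ell$, and note that $b-a-\ell\ge n/(4r)$. The remaining constituents account for a fraction of $\dim\alpha$ that is at most
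$$n^a\binom{n-b+a}{\ell}\Big/\binom{n-\ell}{\ell}\le n^{\sqrt\ell}e^{-\ell/(4r)}\le\frac1n .$$
Thus (4) gives $\|\mathcal W\|^2=O_\delta(1/n)$. ∎

### B. Low Levels

Let $\Omega_\ell$ be the set of ordered $\ell$-tuples of distinct nodes, with counting measure. The group acts on $\mathbb R^{\Omega_\ell}$ by $(\pi f)(\pi x)=f(x)$. Let $\mathcal H_\ell$ be the invariant subspace of functions whose sum over any one coordinate vanishes. Let $N_\ell$ be the norm of $\mathcal W$ on $\mathcal H_\ell$.

By (R1) and Frobenius reciprocity, an irreducible of level $\ell$ occurs in $\mathbb R^{\Omega_\ell}$ but not in $\mathbb R^{\Omega_{\ell-1}}$. Summation over any coordinate therefore annihilates it. Hence
$$\Sigma_\ell\le N_\ell,\qquad N_1=\sigma .$$

#### Step 1: Separating one packet

For $x\in\Omega_\ell$ put $\kappa_i(x)=\sum_{j\ne i}K_{x_ix_j}$.

**Lemma 6.** Let $\ell\ge2$ and $1\le i\le\ell$. For $g\in\mathcal H_\ell$ and any $f\in\mathbb R^{\Omega_\ell}$,
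$$|\langle g,\mathcal Wf\rangle|\le\|g\|\big(\sigma N_{\ell-1}\|f\|+\|\sqrt{\kappa_i}\,f\|\big).$$

*Proof.* By symmetry take $i=\ell$. Extend $f$ and $g$ by zero to $\Omega_{\ell-1}\times V$. For $A\in\Omega_{\ell-1}$ write $f_A=f(A,\cdot)\in\mathbb R^V$, and likewise $g_A$. Then
$$\langle g,\mathcal Wf\rangle=\sum_A\mathbb E\langle g_{\pi A},\pi f_A\rangle=\sum_A\langle\mathbb Eg_{\pi A},Wf_A\rangle+\sum_{A,t}\mathbb E\langle\Delta_tg_{\pi A},\Delta_t(\pi f_A)\rangle .$$

The first sum on the right is $\langle g,(\mathcal W\otimes W)f\rangle$. The extension of $g$ lies in $\mathcal H_{\ell-1}\otimes\mathbf 1^\perp$. So this sum is at most $\sigma N_{\ell-1}\|g\|\|f\|$ in absolute value.

In the second sum, Lemma 1 lets us restrict to the event that $U_t$ meets $A$. On $U_t=\{u,v\}$ we have
$$\Delta_t(\pi f_A)=\pm(\xi_t-q_t)\big(f_A(u)-f_A(v)\big)d_t .$$
Since $f_A$ vanishes on $A$, Lemma 2(i) gives
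$$\sum_{A,t}\mathbb E\big[\mathbf 1\{U_t\cap A\ne\emptyset\}\,\|\Delta_t(\pi f_A)\|^2\big]=\sum_A\sum_{u\in A,\,v\notin A}K_{uv}f_A(v)^2=\|\sqrt{\kappa_\ell}\,f\|^2 .$$
Also $\sum_{A,t}\mathbb E\|\Delta_tg_{\pi A}\|^2\le\sum_A\mathbb E\|g_{\pi A}\|^2=\|g\|^2$. The Cauchy–Schwarz inequality completes the proof. ∎

#### Step 2: Clusters are unlikely

**Lemma 7.** Take any schedule and any $A\subseteq V$, and put $\mu=W\mathbf 1_A$. Let $\Gamma$ be a graph on $V$ with degrees at most $D$, where $D\ge1$. For $r\ge2$, the probability that the induced graph $\Gamma[\pi A]$ has at least $r$ non-isolated vertices is at most $2(4rD\|\mu\|)^r$.

*Proof.* We first recall why $\mathbb P(S\subseteq\pi A)\le\prod_{a\in S}\mu_a$ for all $S\subseteq V$. Use induction on the number of steps. If $e_t$ has at most one endpoint in $S$, both sides undergo the same convex combination. If $e_t\subseteq S$, the left side is unchanged and $\mu_{a_t}\mu_{b_t}$ does not decrease.

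Each vertex lies in at most $(i-1)!\,D^{i-1}$ connected sets of size $i$. For $i\ge2$ this gives
$$\sum_{S\text{ connected},\,|S|=i}\ \prod_{a\in S}\mu_a\le(i-1)!\,D^{i-1}\sum_a\mu_a^i\le(iD\|\mu\|)^i .$$

On the event in question, $\pi A$ contains a set $S$ of size $r$ or $r+1$ such that $\Gamma[S]$ has no isolated vertex. To construct $S$, repeatedly add a non-isolated vertex together with one of its neighbours.

A set of size $j$ has at most $2^j$ possible lists of component sizes. So the probability is at most $\sum_{j=r}^{r+1}(2jD\|\mu\|)^j$. This proves the lemma when $4rD\|\mu\|\le1$, and otherwise it is trivial. ∎

#### Step 3: The recurrence

**Proposition 2.** Let $\sigma\le s<1$, $2\le r\le\ell<n$ and $2\ell/n\le\eta\le s^2$. For every integer $j\ge1$,
$$N_\ell\le\max\Big\{\sqrt{2r}\,\big(sN_{\ell-1}+\sqrt\eta\big),\ \Big(\frac{32\,r\ell^3s^4}{\eta^2}\big(n^{-1/2}+s^{2j}\big)\Big)^{r/(2j)}\Big\}.\tag{5}$$

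*Proof.* Suppose that $N=N_\ell$ exceeds the first term. Choose unit vectors $f,g\in\mathcal H_\ell$ with $\mathcal Wf=Ng$ and $\mathcal W^*g=Nf$. Put $f_i=f\,\mathbf 1\{\kappa_i\le\eta\}$. By Lemma 6,
$$N\|f_i\|^2=\langle g,\mathcal Wf_i\rangle\le(sN_{\ell-1}+\sqrt\eta)\|f_i\| ,$$
so $\|f_i\|^2\le1/(2r)$. Let
$$\mathcal B=\{x\in\Omega_\ell:\kappa_i(x)>\eta\text{ for }i=1,\dots,r\},\qquad\varphi=f\,\mathbf 1_{\mathcal B}.$$
Then $\langle f,\varphi\rangle=\|\varphi\|^2\ge1/2$.

The matrix $Q=(\mathcal W^*\mathcal W)^j$ on $\mathbb R^{\Omega_\ell}$ is symmetric, stochastic and positive semidefinite, and $Qf=N^{2j}f$. Hence
$$N^{2j}\|\varphi\|^4\le\langle\varphi,Q\varphi\rangle\le\|\varphi\|^2\max_xQ(x,\mathcal B),$$
and so $N^{2j}\le2\max_xQ(x,\mathcal B)$.

Let $\Gamma$ join distinct nodes $a,b$ when $K_{ab}>\eta/\ell$. Such an entry satisfies $K_{ab}-1/n>\eta/(2\ell)$, and each row of $K-J$ has norm at most $s^2$. So the degrees of $\Gamma$ are at most $D=4\ell^2s^4/\eta^2$, and $D\ge1$. Every tuple in $\mathcal B$ induces a subgraph of $\Gamma$ with at least $r$ non-isolated vertices.

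Finally, $Q$ is the transition matrix of the $2j$-fold alternation, whose gossip matrix is $K^j$. For $|A|=\ell$ we have $\|K^j\mathbf 1_A\|\le\ell(n^{-1/2}+s^{2j})$. Lemma 7 gives
$$N^{2j}\le4\big(4rD\ell(n^{-1/2}+s^{2j})\big)^r.$$
Since $4\le2^r$, this is the second bound in (5). ∎

## V. Exact Formulas for the Convergence Rate

### A. Arbitrary Schedules

**Theorem 1.** For every $\varepsilon>0$ there is $n_0$ such that every schedule on $n\ge n_0$ nodes satisfies
$$\sigma\le\Sigma\le\max\{\sigma,\,n^{-1/2+\varepsilon}\}.$$
In particular, $\Sigma=\sigma$ whenever $\sigma\ge n^{-1/2+\varepsilon}$.

*Proof.* The lower bound holds because $\Sigma_1=\sigma$. We may assume $\varepsilon\le1/6$. We claim that, for large $n$,
$$\sigma\le s\ \text{ and }\ n^{-1/2+\varepsilon}\le s\le n^{-\varepsilon}\quad\Longrightarrow\quad\Sigma\le s.\tag{6}$$

For $\ell\ge n^{\varepsilon/4}$, Proposition 1 gives $\Sigma_\ell=O_\varepsilon(n^{-1/2})\le s$.

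For $\ell<n^{\varepsilon/4}$ we prove $N_\ell\le s$ by induction, starting from $N_1=\sigma$. Apply Proposition 2 with $r=2$, $j=1$ and $\eta=s^2/16$, which is at least $2\ell/n$ for large $n$. The first term of (5) is at most $2s(s+1/4)\le s$. The second is
$$2^{14}\ell^3(n^{-1/2}+s^2)\le2^{15}n^{-\varepsilon/4}s\le s .$$
This proves (6).

If $\sigma\le n^{-\varepsilon}$, apply (6) with $s=\max\{\sigma,n^{-1/2+\varepsilon}\}$. If $n^{-\varepsilon}<\sigma<1$, let $i$ be the least integer with $\sigma^i\le n^{-\varepsilon}$. Then $\sigma^i>n^{-2\varepsilon}\ge n^{-1/2+\varepsilon}$. Applying (6) to the $i$-fold alternation gives $\Sigma^i\le\sigma^i$. The case $\sigma=1$ is trivial. ∎

Consequently, for $n\ge n_0$ and any accuracy of at least $n^{-1/2+\varepsilon}$, the packet process and the expected gossip variables reach that worst-case relative accuracy at exactly the same step. So does every state space that contains the irreducible of level one, including that of quantum gossip.

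The next theorem shows that the higher levels decay strictly faster.

**Theorem 2.** For every integer $k\ge2$ and every $0<\varepsilon<1$, there are $c>0$ and $n_0$ such that every schedule on $n\ge n_0$ nodes satisfies
$$\Sigma_\ell\le\max\{\sigma,n^{-c}\}^{\min\{\ell,k\}-\varepsilon}\qquad(1\le\ell<n).$$

*Proof.* Put $j=\lceil4k^2/\varepsilon\rceil$, $c=1/(8j)$ and $r=\min\{\ell,k\}$. By the alternation argument just used, it suffices to prove $\Sigma_\ell\le s^{r-\varepsilon}$ when $\sigma\le s$ and $n^{-2c}\le s\le n^{-c}$. In this range $n^{-1/2}\le s^{2j}$.

For $\ell\ge n^c$, Proposition 1 gives $\Sigma_\ell=O_c(s^{2j})\le s^k$.

For $\ell<n^c$ we have $\ell\le1/s$. Put $B=8\sqrt k$. We prove by induction that
$$N_\ell\le B^rs^{r-\varepsilon/2}.$$
This holds for $\ell=1$. For $\ell\ge2$, apply Proposition 2 with $\eta=s^{2k}$. This is allowed because $2\ell/n\le2s^{4j-1}\le\eta$. The second term of (5) is at most
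$$(64k\,s^{2j-4k})^{r/(2j)}\le Bs^{r-\varepsilon/2}.$$
Both $sN_{\ell-1}$ and $\sqrt\eta$ are at most $B^{r-1}s^{r-\varepsilon/2}$, where for $\ell>k$ we use $sB\le1$. Since $2\sqrt{2k}\le B$, the first term of (5) also satisfies the required bound.

For large $n$ we have $B^k\le s^{-\varepsilon/2}$, which completes the proof. ∎

### B. Periodic Schedules

Now let the schedule be one period of a periodic algorithm. Let $\rho$ be the spectral radius of $W-J$, so that $1-\rho$ is the convergence rate studied in [1]. Let $\hat\rho$ be the largest spectral radius of $\mathcal W$ on a nontrivial irreducible. Then $1-\hat\rho$ is the convergence rate of the whole packet process.

**Theorem 3.** There are absolute constants $c_1>0$ and $n_0$ with the following property. Suppose that $n\ge n_0$, that $n^{-c_1}\le\rho<1$, and that
$$\|W^t-J\|\le n^{c_1}\rho^{3t/4}\qquad\text{for all }t\ge1.\tag{7}$$
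Then $\hat\rho=\rho$.

*Proof.* Take $c$ from Theorem 2 with $k=2$ and $\varepsilon=1/4$, and put $c_1=c/9$. Let $t$ be the least integer with $\rho^t\le n^{-8c_1}$. Then $\rho^t\ge n^{-c}$, and (7) gives $\|W^t-J\|\le\rho^{5t/8}$.

Apply Theorem 2 to $t$ periods. On every level $\ell\ge2$ it gives $\|\mathcal W^t\|\le\rho^{35t/32}$. The spectral radius on these levels is therefore smaller than $\rho$, and on level one it equals $\rho$. ∎

*Remark 2.* Condition (7) holds if $W$ has an eigenvector matrix with condition number at most $n^{c_1}$. In particular, it holds if $W$ is normal.

## VI. Effect of Weights and Link Failures on Lattices

Let $V=\{1,\dots,m\}^d$. In each period, take the coordinate directions in turn. On every line in the current direction, gossip first on the edges $\{1,2\},\{3,4\},\dots$ and then on $\{2,3\},\{4,5\},\dots$. Every gossip has weight $w$ and fails with probability $p$. For $d=1$ this is the algorithm of [1]. Put
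$$q=w(1-p),\qquad\gamma=\cos\frac\pi m,\qquad q^*=\frac1{1+\sin(\pi/m)}.$$

**Theorem 4.** There is an absolute constant $n_0$ such that, if $m\ge4$, $m^d\ge n_0$ and $0<q<1$, then
$$\hat\rho=\rho=\begin{cases}\big(q\gamma+\sqrt{q^2\gamma^2-2q+1}\,\big)^2,&q\le q^*,\\[2pt]2q-1,&q\ge q^*.\end{cases}$$

*Proof.* The gossip matrix is the $d$th tensor power of the one-dimensional one. So $\rho$ and $\|W^t-J\|$ do not depend on $d$, and we compute them for $d=1$. By [1], the eigenvalues other than $1$ are the roots of
$$\lambda^2-2\big(1-2q+2q^2\cos^2(i\pi/m)\big)\lambda+(2q-1)^2=0,\qquad1\le i<m/2,$$
together with $1-2q$ when $m$ is even. The largest modulus occurs at $i=1$, which gives the formula for $\rho$. It decreases on $(0,q^*]$ and increases afterwards. Hence $1/6\le2q^*-1\le\rho<1$.

It remains to check (7). The two rounds have the form $I-2qQ_1$ and $I-2qQ_2$, where $Q_1,Q_2$ are orthogonal projections. So $\mathbf 1^\perp$ is an orthogonal sum of invariant subspaces of dimension at most two [21].

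On a two-dimensional block, put $W$ in unitary triangular form. Let $a,b\le\rho$ be the moduli of its diagonal entries, and $z$ its off-diagonal entry. Since $W$ is a contraction,
$$|z|^2\le(1-a^2)(1-b^2)\le16(1-\sqrt a)(1-\sqrt b).$$
By Cauchy–Schwarz, the off-diagonal entry of $W^t$ has modulus at most
$$|z|\,\rho^{3(t-1)/4}\sum_{i=0}^{t-1}a^{i/4}b^{(t-1-i)/4}\le4\rho^{3(t-1)/4}.$$
Thus $\|W^t-J\|\le5\rho^{3(t-1)/4}\le30\rho^{3t/4}$, and Theorem 3 applies. ∎

For a given $p<1$, the best weight for the whole packet process is therefore $w=\min\{1,\,q^*/(1-p)\}$. For real variables without failures, the optimum $q^*$ is known from load balancing [22]. It tends to $1$ as $m$ grows, so the value $0.9$ found numerically in [1] is not optimal on long lattices.

## VII. Examples

**The exponent $1/2$ is optimal.** Let $V=\{-1,1\}^d$ with $d\ge2$. Gossip once along all edges in direction $1$, then in direction $2$, and so on. Take $q=(1-s)/2$ with $0\le s<1$, so that $\sigma=s$.

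On $\Omega_2$, let $f$ be the indicator of the pairs that differ only in coordinate $1$, and let $g(a,b)=a_1b_1$. Then $\|f\|=\sqrt n$ and $\|g\|\le n$, and $g$ has mean $\bar g=-1/(n-1)$. Two packets that start in the support of $f$ always have opposite first coordinates. Hence
$$|\langle g-\bar g,\mathcal Wf\rangle|=\frac{n(n-2)}{n-1},$$
which gives $\Sigma\ge\frac12n^{-1/2}$. The identity therefore fails for every $s<\frac12n^{-1/2}$.

**Small networks are different.** Take $d=2$ and $0<s<1$ in the same example. On the irreducible $(2,2)$, round $i$ acts as $P_i+s^2(I-P_i)$, where $P_1,P_2$ project onto lines at angle $\pi/3$. The squared singular values of $\mathcal W$ on this irreducible have product $s^8$ and sum
$$\tfrac14(1+6s^4+s^8)=s^2+s^6+\tfrac14(1-s^2)^4 .$$
So $\Sigma>\sigma$ for $n=4$, however close $\sigma$ is to $1$.

**Constant rates.** Let $H=\sum_ec_eh_e$ with $c_e\ge0$. By the Lie product formula, $e^{-tH}$ is a limit of operators of schedules, so Theorems 1 and 2 apply to it. Taking $t$ small in Theorem 1 recovers the theorem of [5] for large $n$.

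For $H=L_V$, the irreducible $(n-\ell,\ell)$ has eigenvalue $\ell(n-\ell+1)$. Then $\Sigma_\ell\ge\sigma^{\ell(n-\ell+1)/n}$, so Theorem 2 is false with $\varepsilon=0$.

## VIII. Conclusions

In large networks, the expected $n\times n$ gossip matrix gives the exact contraction factor of the entire packet process, for every deterministic schedule, down to accuracy $n^{-1/2+\varepsilon}$. Below accuracy of order $n^{-1/2}$, correlations between two packets can dominate. On large lattices, the closed formulas of [1] give the exact asymptotic rate of the whole process, including the effect of link failures. Two questions remain open: whether $n^{-1/2+\varepsilon}$ can be replaced by a constant multiple of $n^{-1/2}$, and how far condition (7) can be weakened.
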